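\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pn}[1]{\|#1\|_{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp generalization rates for gradient-enhanced\\ neural network approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the generalization gap of gradient-enhanced two-layer ReLU networks with bounded path norm. For $n$ samples in dimension $d$, Feng and Zeng gave a posterior bound of order $d\sqrt{\ln(2d)/n}$. For uniform inputs on the cube, we show that the exact order is $d^{1/4}/\sqrt n$ when $d\le n^{2/3}$, and $\min\{1,(\ln(ed/n^{2/3})/n)^{1/3}\}$ otherwise. Thus a sample size logarithmic in $d$ suffices, although the network gradient is discontinuous. This is a special case of a sharp rate in $n$, $d$ and an anti-concentration parameter of the inputs. In the setting of uncertainty quantification with noisy values and gradients, we show that the same rate is the minimax squared $H^1$ error over the Barron ball whenever $n$ is at most polynomial in $d$.
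\end{abstract}

\section{Introduction}
Many simulation codes return the gradient of a quantity of interest at little extra cost. A neural network surrogate can then be fitted to values and gradients together, which is called gradient-enhanced approximation \cite{FZ} or Sobolev training \cite{Cz}. For function values alone, two-layer networks of bounded path norm have a generalization gap of order at most $\sqrt{\ln(2d)/n}$, whatever their width \cite{EMW}. For the gradient-enhanced risk, the main theorem of Feng and Zeng \cite{FZ} gives a posterior bound of order
\begin{equation}\label{eq:FZ}
d\,\pn\theta\sqrt{\frac{\ln(2d)}{n}}+\pn\theta\sqrt{\frac{\ln\pn\theta}{n}}
\end{equation}
for large path norm $\pn\theta$. This needs $n\gg d^2\ln d$, and one may ask how much of that cost is real.

In this work we answer the question. Suppose that every slab of half-width $t$ has probability at most $\kappa t$ under the input distribution. The uniform distribution on $[-1,1]^d$ has this property with $\kappa=\sqrt2$, and $\kappa=\infty$ allows all distributions on the cube. Define
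\begin{equation}\label{eq:rho}
\rho=\rho_\kappa(n,d):=\min\left\{1,\ \sqrt{\frac dn},\ \sqrt{\frac{\kappa\sqrt d}{n}},\ \left(\frac{\kappa^2}{n}\ln\Big(e+\frac{d}{(\kappa n)^{2/3}}\Big)\right)^{1/3}\right\}.
\end{equation}
Our results are the following.
\begin{itemize}
\item We prove a posterior bound in which the factor $d\sqrt{\ln(2d)/n}$ of \eqref{eq:FZ} is replaced by $\rho$, and the logarithm of the path norm is removed (Theorem \ref{thm:post}).
\item We prove a matching lower bound for all $n\ge1$, $d\ge2$ and $\kappa\ge\sqrt2$, with no logarithmic loss. It holds for every target function whose gradient is small compared with the path norm. For $\kappa=\sqrt2$ it holds for the uniform distribution itself (Theorem \ref{thm:lower}).
\item With noisy data, gradient-enhanced least squares has squared $H^1$ error $O(\rho)$ on the Barron ball. For uniform inputs and $n$ at most polynomial in $d$, no estimator has a better rate (Theorem \ref{thm:minimax}).
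\end{itemize}

We comment on the closest earlier work. The proof in \cite{FZ} applies a contraction lemma to the derivative of the activation, which is not Lipschitz for ReLU. Our proof does not use that step. The usual way around the discontinuity is VC theory; see \cite{YYX} for derivatives of deep networks, and \cite{XLH,Wo} for two-layer networks in the deep Ritz method. In our setting VC theory gives the entry $\sqrt{d/n}$ of \eqref{eq:rho}, which we regard as standard. The localized analysis of \cite{XLH} bounds a different quantity, the excess Ritz energy, by $(d/n)^{1/2+1/(6d+2)}\ln n$. Both bounds need $n\gg d$. The new content here is the last two entries of \eqref{eq:rho} and their optimality.

For gradients with respect to the \emph{parameters} of a single ReLU, Foster, Sekhari and Sridharan \cite{FSS} showed that dimension dependence is unavoidable in general and disappears under a margin condition. The exponent $1/3$ has a precedent in the work of Dirksen, Mendelson and Stollenwerk \cite{DMS} on Gaussian hyperplane tessellations, whose lower bound also exploits the samples near a threshold. Our upper bound is built on Maurey's random sparsification \cite{Pi}, which was combined with margins in \cite{SFBL}.

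Section 2 fixes the model and the assumptions. Section 3 contains the upper and lower bounds for the generalization gap. Section 4 treats uncertainty quantification and noisy data, and Section 5 concludes.

\section{Preliminaries}
\subsection{Problem setup}
Let $d\ge2$ and let $x_1,\dots,x_n$ be i.i.d.\ with law $\mu$ on $[-1,1]^d$. We write $Pg=\int g\,d\mu$ and $P_ng=\frac1n\sum_ig(x_i)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The data are the values $f^*(x_i)$ and the gradients $\nabla f^*(x_i)$ of a target function.

For $u=(w,b)\in\R^d\times\R$, put $u(x)=w\cdot x+b$ and $V_u(x)=w\,\one\{u(x)>0\}$. With $\sigma(t)=\max\{t,0\}$, a two-layer network, its gradient and its path norm are
\[
f_\theta(x)=\sum_{l=1}^ma_l\,\sigma(u_l(x)),\qquad \nabla f_\theta=\sum_{l=1}^ma_lV_{u_l},\qquad \pn\theta=\sum_{l=1}^m|a_l|\,\|u_l\|_1 .
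\]
The networks of \cite{FZ} are those with zero biases. Our upper bounds allow biases, and our lower bounds do not use them. Let $\U=\{u:\|u\|_1\le1\}$. By homogeneity,
\begin{equation}\label{eq:hull}
(f_\theta,\nabla f_\theta)\in\pn\theta\cdot\operatorname{conv}\big\{\pm(\sigma(u(\cdot)),V_u):u\in\U\big\}.
\end{equation}
In particular $|f_\theta|$ and $\|\nabla f_\theta\|_2$ are at most $\pn\theta$. Suprema over $\theta$ range over all widths. They are measurable, since each $V_u$ is a pointwise limit of fields $V_{u'}$ with rational $u'\in\U$ tending to $u$.

\begin{dfn}[Gradient-enhanced risk]
Let $Tt=\max\{0,\min\{t,1\}\}$, $q\in\{1,2\}$ and $\beta\ge0$. Set
\[
L(\theta)=\tfrac12P(Tf_\theta-f^*)^2,\qquad L'(\theta)=P\|\nabla f_\theta-\nabla f^*\|_2^q,\qquad J=L+\beta L'.
\]
The empirical risks $L_n,L'_n,J_n$ are defined with $P_n$ in place of $P$.
\end{dfn}
The proofs in \cite{FZ} concern $q=1$, while the training objective there has $q=2$. We treat both. As in those proofs, the gradient is that of the untruncated network.

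\subsection{Barron space}
\begin{dfn}[Barron ball, cf.\ \cite{Ba,EMW}]
The ball $\mathcal B(Q)$ consists of the functions $f(x)=\int_\U\sigma(u(x))\,d\nu(u)$, where $\nu$ is a signed measure of total variation at most $Q$.
\end{dfn}
We use the norm $\|f\|_{H^1}^2=P(f^2+\|\nabla f\|_2^2)$ and the following assumptions.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] $0\le f^*\le1$, and $\|\nabla f^*\|_2\le D$ holds $\mu$-a.e.\ for some $D>0$.
\item[(b)] For some $\kappa\in[1,\infty]$, we have $\mu\{|w\cdot x+b|\le t\}\le\kappa t$ whenever $\|w\|_2=1$, $b\in\R$ and $t>0$.
\end{itemize}
\end{assumption}
Part (a) is the assumption of \cite{FZ} on the target, and part (b) is void when $\kappa=\infty$. If the coordinates of $x$ are independent with densities at most $K$, then $w\cdot x$ has density at most $\sqrt2K$ for every unit vector $w$. This follows from theorems of Rogozin and Ball; see \cite[Theorem 1.2]{RV}. In that case (b) holds with
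\begin{equation}\label{eq:product}
\kappa=2\sqrt2\,K.
\end{equation}

\section{Error estimates for gradient-enhanced networks}
We start with the standard approximation estimate, a form of \cite[Theorem 3.1]{FZ}.

\begin{lemma}\label{lem:approx}
Let $\kappa<\infty$ and $f\in\mathcal B(Q)$. Then $|f|\le Q$ and $\|\nabla f\|_2\le Q$ hold $\mu$-a.e. For each $m$ there is a network of width $m$ with $\pn{\tilde\theta}\le Q$ and $\|f-f_{\tilde\theta}\|_{H^1}^2\le2Q^2/m$.
\end{lemma}
\begin{proof}
Hyperplanes are $\mu$-null. By Fubini's theorem and dominated convergence, $\nabla f=\int V_u\,d\nu(u)$ holds $\mu$-a.e. Hence $(f,\nabla f)$ is the mean of $(f_\theta,\nabla f_\theta)$ for a random single neuron of path norm at most $Q$. The average of $m$ independent copies has expected squared $H^1$ error at most $2Q^2/m$.
\end{proof}

\subsection{A posteriori error estimation}
We first collect three known facts.

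\begin{lemma}\label{lem:tools}
The following hold for either choice of sign.
\begin{itemize}
\item[(i)] (Symmetrization and vector contraction \cite{Ma}.) Let $\mathcal G$ be a bounded class of vector-valued functions, and let $\varphi(x,\cdot)$ be $\Lambda$-Lipschitz in the Euclidean norm. If the vectors $\xi_i$ have independent Rademacher coordinates, then
\[
\E\sup_{G\in\mathcal G}\pm(P-P_n)\varphi(\cdot,G(\cdot))\le2\sqrt2\,\Lambda\,\E\sup_{G\in\mathcal G}\frac1n\sum_i\ip{\xi_i}{G(x_i)}.
\]
\item[(ii)] (McDiarmid's inequality.) For a class of functions with $|g|\le B$, the variable $\sup_g\pm(P-P_n)g$ exceeds its mean by more than $B\sqrt{2\ln(1/\delta)/n}$ with probability at most $\delta$.
\item[(iii)] (\cite{EMW}.) For independent Rademacher or standard Gaussian scalars $\xi_i$,
\[
\E\sup_{\pn\theta\le1}\frac1n\sum_i\xi_if_\theta(x_i)\le2\sqrt{2\ln(2d+2)/n}.
\]
\end{itemize}
\end{lemma}
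The Gaussian case of (iii) has the same proof as the Rademacher case, with the contraction lemma applied conditionally on the $|\xi_i|$.

Next we express $\rho$ through sparsity levels. For real $k>0$ let
\[
p_k=\min\Big\{1,\frac\kappa{\sqrt k}\Big\},\qquad
h_k=\begin{cases}k\ln(ed/k),&k\le d,\\ d\ln(ek/d),&k\ge d,\end{cases}\qquad
\omega_k=\sqrt{\frac{p_kh_k}{n}},\qquad r_k=\min\{p_k,\omega_k\}.
\]
Here $h_k$ will be the entropy of $k$-term perturbations of a neuron, and $p_k$ the fraction of inputs on which such a perturbation changes the activation. The functions $h_k$ and $p_k\sqrt k$ are nondecreasing in $k$, while $h_k/k$ and $p_k$ are nonincreasing. For $k\le k'\le d$ we have $\ln(ed/k)\le\ln(ed/k')\ln(ek'/k)$, and therefore
\begin{equation}\label{eq:growth}
\omega_k\le\omega_{k'}\,(k/k')^{1/4}\sqrt{\ln(ek'/k)}\le\sqrt2\,\omega_{k'}.
\end{equation}

\begin{lemma}\label{lem:rate}
We have $\rho\asymp R:=\max_{k\in[1,d]}r_k$. Moreover, some integer $1\le k\le d/2$ satisfies $r_k\ge c\rho$.
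\end{lemma}
\begin{proof}
If $\kappa\ge\sqrt d$, then $\rho=R=\min\{1,\sqrt{d/n}\}$. Suppose $\kappa<\sqrt d$, so that the second entry of \eqref{eq:rho} exceeds the third. With $z=d/(\kappa n)^{2/3}$, the third and fourth entries are
\[
\omega_d=(\kappa^2/n)^{1/3}z^{1/4}\qquad\text{and}\qquad(\kappa^2/n)^{1/3}\ln^{1/3}(e+z).
\]
If $z\le1$, then $h_d\le np_d$ and $\rho=\omega_d=r_d$. By \eqref{eq:growth}, $R\le\sqrt2\,\omega_d$.

If $z>1$, put $\Lambda=\ln(ez)$ and $\tau=(\kappa^2\Lambda/n)^{1/3}$, so that $\rho\asymp\min\{1,\tau\}$. Let $k_*=\kappa^2/\tau^2=(\kappa n/\Lambda)^{2/3}<d$. Since $\ln(ed/k_*)=\Lambda+\frac23\ln\Lambda$ and $k_*\Lambda/n=\tau$, we have $\tau\le h_{k_*}/n\le2\tau$. When $\tau>1$ we have $k_*<\kappa^2<d$, so $h_{\kappa^2}\ge n$ and $R=r_{\kappa^2}=1$. When $\tau\le1$ we have $k_*\ge1$ and $r_{k_*}=\tau$. In that case $r_k\le p_k\le\tau$ for $k\ge k_*$, and $r_k\le\sqrt2\,\omega_{k_*}\le2\tau$ for $k\le k_*$.

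Finally, for $k'\in[1,d]$ the integer $k=\min\{\lfloor k'\rfloor,\lfloor d/2\rfloor\}$ lies in $[k'/3,k']$. Hence $r_k\ge r_{k'}/\sqrt3$.
\end{proof}
Taking $k=1$ gives
\begin{equation}\label{eq:r1}
\rho\ge c\min\{1,\sqrt{\ln(ed)/n}\}\ge c/\sqrt n .
\end{equation}

For $u\in\U$ and an integer $k\ge1$, let $\tilde u=(\tilde w,\tilde b)$ be the average of $k$ independent random vectors. Each equals $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$, for $j=1,\dots,d+1$, and equals $0$ with the remaining probability. We write $\tilde\E$ and $\tilde{\mathbb P}$ for this randomness. Then $\tilde\E\tilde u=u$, and $\tilde u$ lies in $\U_k:=\U\cap k^{-1}\mathbb Z^{d+1}$. We have $|\U_k|\le\binom{2d+2+k}{k}\le\binom{3d+k}{k}$. Using $\binom aj\le(ea/j)^j$, with $j=k$ when $k\le d$ and $j=3d$ otherwise, we get
\begin{equation}\label{eq:card}
\ln|\U_k|\le4h_k .
\end{equation}

\begin{lemma}[Sparsification]\label{lem:sparse}
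Let $\psi_k(t)=1/(1+kt^2)$. For $u=(w,b)\in\U$, $x\in[-1,1]^d$ and $\eta\in\R^d$,
\begin{gather}
\tilde\E\|w-\tilde w\|_2^2\le\frac1k,\qquad\tilde\E\ip\eta{w-\tilde w}^2\le\frac1k\sum_j|w_j|\eta_j^2,\label{eq:s1}\\
\tilde{\mathbb P}\big(\one\{u(x)>0\}\ne\one\{\tilde u(x)>0\}\big)\le\psi_k(u(x))\le2\,\tilde\E\psi_k(\tilde u(x)),\label{eq:s2}\\
\|w\|_2\,P\psi_k(u(\cdot))\le2p_k.\label{eq:s3}
\end{gather}
\end{lemma}
\begin{proof}
Bounding the variance of one summand by its second moment gives \eqref{eq:s1}. It also shows that $\tilde u(x)$, whose mean is $u(x)$, has variance at most $1/k$. The first inequality in \eqref{eq:s2} is then Cantelli's inequality. The second follows from Jensen's inequality:
\[
\tilde\E\psi_k(\tilde u(x))\ge\frac1{1+k\tilde\E\tilde u(x)^2}\ge\frac1{2+ku(x)^2}.
\]
The left side of \eqref{eq:s3} is at most $1$. By Assumption \ref{ass}(b), for $w\ne0$ it also equals
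\[
\|w\|_2\int_0^1\mu\Big\{|u(x)|\le\sqrt{(1/t-1)/k}\Big\}\,dt\le\frac\kappa{\sqrt k}\int_0^1\sqrt{1/t-1}\,dt=\frac{\pi\kappa}{2\sqrt k}.\qedhere
\]
\end{proof}

The factor $\|w\|_2$ in \eqref{eq:s3} is what lets us go below the VC bound. The activation of a neuron with small $\|w\|_2$ is unstable, but its gradient is small in the same proportion. The next lemma is the central estimate.

\begin{lemma}[Complexity of network gradients]\label{lem:key}
Let $\eta_1,\dots,\eta_n\in\R^d$ be independent of the sample and have independent coordinates, either all Rademacher or all standard Gaussian. In the Gaussian case assume $n\ge\ln(ed)$. Under Assumption \ref{ass}(b),
\[
\E\sup_{\pn\theta\le1}\Big|\frac1n\sum_{i=1}^n\ip{\eta_i}{\nabla f_\theta(x_i)}\Big|\le C\rho .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:hull} it suffices to bound $\E\sup_{u\in\U}|Z(u)|$, where $Z(u)=\frac1n\sum_i\ip{\eta_i}{V_u(x_i)}$. In the Rademacher case $|Z|\le1$, so by \eqref{eq:r1} we may assume $n\ge\ln(ed)$ in both cases. We use $\E e^{\ip{\eta_i}v}\le e^{\|v\|_2^2/2}$ and $\E e^{\eta_{ij}^2/4}\le\sqrt2$. The latter shows that $M^2:=\max_j\frac1n\sum_i\eta_{ij}^2$ satisfies
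\[
\E M^2\le\tfrac4n\ln(d\,2^{n/2})\le6 .
\]

\emph{Step 1: the case $\kappa\ge\sqrt d$.} With $H$ ranging over halfspaces,
\[
\sup_{u\in\U}|Z(u)|\le\max_j\sup_H\Big|\frac1n\sum_i\eta_{ij}\one_H(x_i)\Big|\le M.
\]
Halfspaces have VC dimension $d+1$. So the vectors $n^{-1/2}(\one_H(x_i)e_j)_{i\le n}\in\R^{nd}$, which have norm at most one, have $\varepsilon$-covering number at most $d(2/\varepsilon)^{Cd}$ \cite[Theorem 8.3.18]{Ve}. Dudley's entropy integral \cite[Theorem 8.1.3]{Ve} bounds the mean of the middle expression by $C\sqrt{d/n}$. This proves the lemma in this case.

From now on $\kappa<\sqrt d$. Let $K$ be the largest power of two with $h_K\le np_K$. It exists because $h_1\le n$, $p_1=1$ and $p_k\to0$. Then $h_k\le np_k$ for all $k\le K$. Also $p_K\le\sqrt2\,p_{2K}\le\sqrt2\,h_{2K}/n\le3h_K/n$, so
\begin{equation}\label{eq:K}
K^{-1/2}\le p_K\le\sqrt3\,\omega_K .
\end{equation}

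\emph{Step 2: reduction to $\U_K$.} Fix $u\in\U$ and sparsify it at level $K$. We have
\begin{equation}\label{eq:split}
V_u(x)-V_{\tilde u}(x)=(w-\tilde w)\one\{\tilde u(x)>0\}+w\big(\one\{u(x)>0\}-\one\{\tilde u(x)>0\}\big).
\end{equation}
Put $\Delta_i=\tilde\E|\ip{\eta_i}{w-\tilde w}|$ and $\Psi_i(u)=|\ip{\eta_i}w|\,\psi_K(u(x_i))$. By \eqref{eq:s2} and $\psi_K\le1$,
\[
\tilde\E\big|\ip{\eta_i}{V_u(x_i)-V_{\tilde u}(x_i)}\big|\le\Delta_i+2|\ip{\eta_i}w|\,\tilde\E\psi_K(\tilde u(x_i))\le3\Delta_i+2\tilde\E\Psi_i(\tilde u).
\]
By \eqref{eq:s1} and the Cauchy--Schwarz inequality, $\frac1n\sum_i\Delta_i\le M/\sqrt K$. Hence
\begin{equation}\label{eq:reduce}
\sup_{u\in\U}|Z(u)|\le\max_{u\in\U_K}|Z(u)|+\frac{3M}{\sqrt K}+2\max_{u\in\U_K}\frac1n\sum_i\Psi_i(u).
\end{equation}
For fixed $u$, Cauchy--Schwarz gives $\E[|\ip{\eta_i}w|e^{|\ip{\eta_i}w|}]\le\sqrt2\,e\|w\|_2\le4\|w\|_2$. With $e^y\le1+ye^y$ and \eqref{eq:s3}, this yields $\E e^{\Psi_i(u)}\le1+8p_K$. Therefore
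\[
\E\max_{u\in\U_K}\frac1n\sum_i\Psi_i(u)\le\frac1n\ln\big(|\U_K|e^{8np_K}\big)\le\frac{4h_K}n+8p_K\le12p_K.
\]
By \eqref{eq:K}, the last two terms of \eqref{eq:reduce} have mean at most $C\omega_K$.

\emph{Step 3: chaining.} For sparsification at any level $k$, \eqref{eq:split} and Lemma \ref{lem:sparse} give
\[
\tilde\E P\|V_u-V_{\tilde u}\|_2^2\le\frac2k+2\|w\|_2^2\,P\psi_k(u(\cdot))\le6p_k .
\]
So for $k=2,4,\dots,K$, each $u\in\U_k$ has a deterministic parent $u^-\in\U_{k/2}$ with $P\|V_u-V_{u^-}\|_2^2\le6p_{k/2}\le9p_k$. At level $k=1$ take $u^-=0$, which also satisfies the bound $9p_k$.

Let $W=V_u-V_{u^-}$, so that $\|W\|_2\le2$. Since $e^y\le1+4y$ on $[0,2]$, for $|\lambda|\le1$ we have
\[
\E e^{\lambda\ip{\eta_i}{W(x_i)}}\le Pe^{\lambda^2\|W\|_2^2/2}\le1+18\lambda^2p_k .
\]
Choose $\lambda=\sqrt{h_k/(np_k)}\le1$. By \eqref{eq:card},
\[
\E\max_{u\in\U_k}|Z(u)-Z(u^-)|\le\frac{\ln(2|\U_k|)}{n\lambda}+18\lambda p_k\le23\,\omega_k .
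\]
Summing along the chain of parents and using Step 2, we obtain
\[
\E\sup_{u\in\U}|Z(u)|\le C\sum_{k=1,2,4,\dots,K}\omega_k .
\]
Let $k'=\min\{K,d\}$. By \eqref{eq:growth}, the terms with $k\le k'$ sum to at most $C\omega_{k'}$. If any terms remain, then $k'=d$ and they equal $\omega_d(d/k)^{1/4}\sqrt{\ln(ek/d)}$, so they also sum to at most $C\omega_{k'}$. Since $h_{k'}\le np_{k'}$, we have $\omega_{k'}=r_{k'}$, which is at most $C\rho$ by Lemma \ref{lem:rate}.
\end{proof}

We can now state the upper bounds, first on a fixed ball.

\begin{thm}\label{thm:Q}
Under Assumption \ref{ass}, for every $Q>0$,
\[
\E\sup_{\pn\theta\le Q}|L'-L'_n|\le C(Q+D)^q\rho,\qquad
\E\sup_{\pn\theta\le Q}|J-J_n|\le C\big(Q+1+\beta(Q+D)^q\big)\rho .
\]
\end{thm}
\begin{proof}
The function $\varphi(x,v)=\min\{\|v-\nabla f^*(x)\|_2,Q+D\}^q-\|\nabla f^*(x)\|_2^q$ is $2(Q+D)^{q-1}$-Lipschitz in $v$ and vanishes at $v=0$. The two suprema of $\pm(P-P_n)\varphi(\cdot,\nabla f_\theta)$ are therefore nonnegative. By Lemmas \ref{lem:tools}(i) and \ref{lem:key}, each has mean at most $C(Q+D)^{q-1}Q\rho$. The subtracted term contributes at most $D^q/\sqrt n$, and \eqref{eq:r1} gives the first bound.

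The value loss is $1$-Lipschitz and lies in $[0,\frac12]$. The same argument with Lemma \ref{lem:tools}(iii) bounds $\E\sup|L-L_n|$ by $C(Q+1)\min\{1,\sqrt{\ln(ed)/n}\}\le C(Q+1)\rho$.
\end{proof}

\begin{thm}[Posterior generalization bound]\label{thm:post}
Let Assumption \ref{ass} hold, and let $q\in\{1,2\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every two-layer network of any width satisfies
\begin{align*}
|J(\theta)-J_n(\theta)|\le{}&C(\pn\theta+1)\sqrt{\frac{\ln(2d)}n}+C\beta\,\pn\theta\,(\pn\theta+D)^{q-1}\rho_\kappa(n,d)\\
&+C\big(1+\beta(\pn\theta+D)^q\big)\sqrt{\frac{\ln(2/\delta)}n}.
\end{align*}
\end{thm}
\begin{proof}
Write $\epsilon=\sqrt{\ln(2/\delta)/n}$ and $z=\nabla f^*/D$. For $j\ge0$ define
\[
\mathcal G_j=\{\nabla f_\theta+sz:\pn\theta\le2^{-j},\ 0\le s\le2^{-j}\},\qquad g_G=\|G-z\|_2^q-\|z\|_2^q .
\]
On $\mathcal G_j$ we have $\|G-z\|_2\le2$ and $\|G\|_2\le2^{1-j}$. The map $v\mapsto\min\{\|v-z\|_2,2\}^q$ is $4$-Lipschitz, so $|g_G|\le2^{3-j}$. By Lemma \ref{lem:key}, the Rademacher average of $\mathcal G_j$ appearing in Lemma \ref{lem:tools}(i) is at most $2^{-j}(C\rho+n^{-1/2})$. Apply Lemma \ref{lem:tools}(i) and (ii), with failure probability $2^{-j-4}\delta$ for each $j$ and each sign. With probability at least $1-\delta/4$, for all $j$,
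\[
\sup_{G\in\mathcal G_j}|(P-P_n)g_G|\le C2^{-j}\Big(\rho+\sqrt{\frac{j+\ln(2/\delta)}n}\Big)\le C2^{-j}\rho+C\epsilon .
\]
With probability at least $1-\delta/4$ we also have $|(P-P_n)\|z\|_2^q|\le C\epsilon$.

Given $\theta$, put $B=\pn\theta+D$ and $G=(\nabla f_\theta+\pn\theta z)/B$. Then $G-z=(\nabla f_\theta-\nabla f^*)/B$. If $\pn\theta=0$, then $g_G=0$. Otherwise $G\in\mathcal G_j$ for the $j$ with $2^{-j-1}<\pn\theta/B\le2^{-j}$. In both cases
\[
|L'(\theta)-L'_n(\theta)|\le CB^{q-1}\pn\theta\,\rho+CB^q\epsilon .
\]

For the value loss, apply Lemma \ref{lem:tools} to each ball $\pn\theta\le k$, $k=1,2,\dots$, with failure probability $2^{-k-2}\delta$ for each sign. With probability at least $1-\delta/2$, on each of these balls
\[
|L-L_n|\le Ck\sqrt{\frac{\ln(2d)}n}+C\sqrt{\frac{k+\ln(2/\delta)}n}\le Ck\sqrt{\frac{\ln(2d)}n}+C\epsilon .
\]
Take $k=\lfloor\pn\theta\rfloor+1$ and combine the two estimates.
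\end{proof}

Since $\rho\le\sqrt{d/n}$, the case $q=1$, $\kappa=\infty$ already implies the posterior bound of \cite{FZ} up to an absolute constant, with no further assumption.

\subsection{A lower bound for the generalization gap}
Let $d'=\lfloor d/2\rfloor$, and let $X$ be the vector of the last $d'$ coordinates of $x$. In both of our lower bounds, $X$ is uniform on $[-1,1]^{d'}$. We need a minoration theorem and a packing of Gilbert--Varshamov type.

\begin{lemma}[Sudakov minoration for Bernoulli processes \cite{Ta}]\label{lem:sud}
Let $t_1,\dots,t_N\in\R^n$ satisfy $\|t_l\|_\infty\le b$ and $\|t_l-t_{l'}\|_2\ge a$ for $l\ne l'$. For a Rademacher vector $\xi$,
\[
\E\max_l\ip\xi{t_l}\ge c\min\{a\sqrt{\ln N},\,a^2/b\}.
\]
\end{lemma}

\begin{lemma}\label{lem:pack}
\leavevmode
\begin{itemize}
\item[(i)] Over an alphabet of size $a\ge2$, at most a fraction $a^{-k/10}$ of the words of length $k$ differ from a given word in fewer than $k/4$ places.
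\item[(ii)] For each integer $1\le k\le d'$ there is a finite set $\mathcal V\subset\R^{d'}$ with $\ln|\mathcal V|\ge h_k/50$, whose elements satisfy $\|v\|_1=1$ and $\|v\|_2^2=1/k$. For distinct $v,v'\in\mathcal V$, the following event has probability at least $1/16$:
\[
\mathcal E(v,v')=\Big\{|v\cdot X|\le\frac4{\sqrt k},\ \ |v'\cdot X|\le\frac4{\sqrt k},\ \ (v-v')\cdot X\ge\frac1{5\sqrt k}\Big\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a uniformly random word, the number of agreements is binomial with parameters $k$ and $1/a$. It exceeds $3k/4$ with probability at most $e^{-k/8}$ by Hoeffding's inequality, and at most $2^ka^{-3k/4}$ by a union bound. Use the first bound for $a\le3$ and the second for $a\ge4$.

(ii) Take $k$ disjoint blocks of $\lfloor d'/k\rfloor$ coordinates, and consider the vectors having one entry $\pm1/k$ in each block and zeros elsewhere. They are words over an alphabet of size $a=2\lfloor d'/k\rfloor\ge\max\{2,d/(3k)\}$, and $\ln(ed/k)\le5\ln a$. By (i), a maximal set $\mathcal V$ with mutual Hamming distances at least $k/4$ has at least $a^{k/10}$ elements.

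For distinct $v,v'\in\mathcal V$ we have $\|v-v'\|_2^2\ge1/(2k)$. Thus $Y=(v-v')\cdot X$ satisfies $\E Y^2\ge1/(6k)$, and also $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(Y^2\ge1/(24k))\ge3/16$. By Chebyshev's inequality, each of the first two conditions in $\mathcal E(v,v')$ fails with probability at most $1/48$. The symmetry $X\mapsto-X$ now gives probability at least $\frac12(\frac3{16}-\frac1{24})\ge\frac1{16}$.
\end{proof}

For $\kappa\in[\sqrt2,\infty]$, let $\mu_\kappa$ be the uniform distribution on $[-\ell,\ell]\times[-1,1]^{d-1}$, where $\ell=\max\{\sqrt2/\kappa,d^{-1/2}\}$. By \eqref{eq:product} it satisfies Assumption \ref{ass}(b). The distribution $\mu_{\sqrt2}$ is uniform on the cube.

\begin{thm}[Sharpness]\label{thm:lower}
Let $n\ge1$, $d\ge2$, $\kappa\in[\sqrt2,\infty]$ and $\mu=\mu_\kappa$. For every $f^*$ satisfying Assumption \ref{ass}(a) and every $Q\ge8D$,
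\[
c\,Q^q\rho_\kappa(n,d)\le\E\sup_{\pn\theta\le Q}|L'(\theta)-L'_n(\theta)|\le C\,Q^q\rho_\kappa(n,d).
\]
If also $\beta Q^q\ge16$, then $\E\sup_{\pn\theta\le Q}|J-J_n|\ge c\beta Q^q\rho_\kappa(n,d)$. Both lower bounds hold already for single neurons without bias.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:Q}. Choose an integer $k\le d'$ with $r_k\ge c\rho$, and take $\mathcal V$ from Lemma \ref{lem:pack}. With $\alpha=\min\{1,\ell\sqrt k/4\}$, set
\[
f_v(x)=\tfrac Q2\,\sigma(x_1+\alpha v\cdot X),\qquad H_v=\{x_1+\alpha v\cdot X>0\},
\]
where $x_1$ here denotes the first coordinate. Each $f_v$ has path norm at most $Q$, and $\mu(H_v)=\frac12$. On $\mathcal E(v,v')$, the interval $(-\alpha v\cdot X,-\alpha v'\cdot X]$ lies in $[-\ell,\ell]$ and has length at least $\alpha/(5\sqrt k)$. Since $1/(\ell\sqrt k)\ge p_k/\sqrt2$, we get
\begin{equation}\label{eq:sep}
\mu(H_v\setminus H_{v'})\ge\frac1{16}\cdot\frac\alpha{10\ell\sqrt k}\ge\frac{p_k}{640}\qquad(v\ne v').
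\end{equation}

Let $g_v=Q^{-q}\|\nabla f_v-\nabla f^*\|_2^q$. On $H_v$ it lies between $(3/8)^q$ and $(9/8)^q$. Off $H_v$ it equals $Q^{-q}\|\nabla f^*\|_2^q\le8^{-q}$. Hence $g_v-g_{v'}\ge1/8$ on $H_v\setminus H_{v'}$, and $g_v-g_{v'}\le0$ off $H_v$. For the claim about $J$, add to $g_v$ the term $(Tf_v-f^*)^2/(2\beta Q^q)\in[0,1/32]$. This weakens each of the last two inequalities by at most $1/32$. In both cases it remains to show that
\[
\Gamma:=\E\max_{v\in\mathcal V}|(P-P_n)g_v|\ge cr_k .
\]

Let $(x_i')$ be an independent copy of the sample, and put $t_v=(g_v(x_i)-g_v(x_i'))_{i\le n}$. Then $\|t_v\|_\infty\le2$, and symmetrization gives $\E\max_v\ip\xi{t_v}\le2n\Gamma$. Call $i$ \emph{good} for $(v,v')$ if $x_i\in H_v\setminus H_{v'}$ and $x_i'\notin H_v$. A good index satisfies $t_{v,i}-t_{v',i}\ge1/16$. By \eqref{eq:sep}, the indices are good independently, each with probability at least $p:=p_k/1280$.

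Suppose that $np\ge16$. Keep $N=\min\{|\mathcal V|,\lfloor e^{np/16}\rfloor\}\ge2$ elements of $\mathcal V$, so that $\ln N\ge c\min\{h_k,np\}$. By Chernoff's bound, a given pair has fewer than $np/2$ good indices with probability at most $e^{-np/8}$. There are at most $N^2/2$ unordered pairs. So with probability at least $1/2$, all of them satisfy $\|t_v-t_{v'}\|_2^2\ge np/512$. The average of $\max_v\ip\xi{t_v}$ over $\xi$ is always nonnegative, and Lemma \ref{lem:sud} gives
\[
\Gamma\ge\frac cn\min\{\sqrt{np\ln N},\,np\}\ge cr_k .
\]

Suppose that $np<16$, and fix two distinct elements $v,v'$. A good index exists with probability at least $1-e^{-np}\ge cnp$. On that event,
\[
\E_\xi\max\{\ip\xi{t_v},\ip\xi{t_{v'}}\}=\tfrac12\E_\xi|\ip\xi{t_v-t_{v'}}|\ge\tfrac12\|t_v-t_{v'}\|_\infty\ge\tfrac1{32}.
\]
Hence $\Gamma\ge cp\ge cr_k$.
\end{proof}

For constant $f^*$, replacing a neuron $u$ by $-u$ almost surely reverses the sign of $L'-L'_n$. The lower bound then holds also for $\sup(L'-L'_n)$, which is the side needed to certify a trained network.

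\subsection{An upper bound for the population risk}
The gap estimate gives an a priori bound for the trained network.

\begin{cor}\label{cor:prior}
Let Assumption \ref{ass} hold with $\kappa<\infty$, and let $f^*\in\mathcal B(Q)$ with $Q\ge1$. Suppose that $\hat\theta$ minimizes $J_n$, to within $1/n$, among networks of width $m$ and path norm at most $Q$. With probability at least $1-\delta$,
\[
J(\hat\theta)\le C\Big(\frac{Q^2}m+\frac{\beta Q^q}{m^{q/2}}\Big)+C(Q+\beta Q^q)\Big(\rho+\sqrt{\frac{\ln(2/\delta)}n}\Big).
\]
\end{cor}
\begin{proof}
We may take $D=Q$. With $\tilde\theta$ from Lemma \ref{lem:approx}, we have
\[
J(\hat\theta)\le J(\tilde\theta)+\frac1n+2\sup_{\pn\theta\le Q}|J-J_n|.
\]
Truncation does not increase the value error, so $J(\tilde\theta)\le Q^2/m+\beta(2Q^2/m)^{q/2}$. Theorem \ref{thm:Q} and Lemma \ref{lem:tools}(ii) bound the supremum.
\end{proof}

\section{Applications to uncertainty quantification}
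\subsection{Independent random inputs}
In uncertainty quantification, $f^*$ maps the random parameters of a model to a quantity of interest, and each sample costs a forward and an adjoint solve. The parameters are often independent with bounded densities; in all the experiments of \cite{FZ} they are uniform. By \eqref{eq:product}, $\kappa$ then does not depend on $d$. From \eqref{eq:rho}, we have $\rho\le\varepsilon$ as soon as
\[
n\ge\min\Big\{\frac{\kappa\sqrt d}{\varepsilon^2},\ \frac{\kappa^2}{\varepsilon^3}\ln\Big(e+\frac{d\varepsilon^2}{\kappa^2}\Big)\Big\}.
\]
By Corollary \ref{cor:prior}, a target of bounded Barron norm and its whole gradient can thus be learned to any fixed accuracy from $O(\ln d)$ solves. The bound \eqref{eq:FZ} calls for order $d^2\ln d$ solves.

\subsection{Noisy values and gradients}
Theorem \ref{thm:lower} concerns uniform deviations. We now show that, with noisy outputs, the rate $\rho$ limits every method. Let $f^*\in\mathcal B(1)$, with no sign condition, and write $F^*=(f^*,\nabla f^*)$ and $F_\theta=(f_\theta,\nabla f_\theta)$. We observe $x_i$ and
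\[
Y_i=F^*(x_i)+\zeta_i,\qquad i=1,\dots,n,
\]
where the $\zeta_i\sim N(0,I_{d+1})$ are independent of each other and of the inputs. Let $\hat\theta$ be a measurable minimizer, to within $1/n$, of $\frac1n\sum_i\|F_\theta(x_i)-Y_i\|_2^2$ among networks of width $m$ with $\pn\theta\le1$.

\begin{thm}[Minimax rate]\label{thm:minimax}
\leavevmode
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}(b) with $\kappa<\infty$, every $f^*\in\mathcal B(1)$ satisfies
\[
\E\|f_{\hat\theta}-f^*\|_{H^1}^2\le C\big(\rho_\kappa(n,d)+1/m\big).
\]
\item[(ii)] Let $\mu$ be uniform on the cube. For each $A\ge1$ there is $c_A>0$ such that, whenever $n\le d^A$, every estimator $\hat f$ satisfies
\[
\sup_{f^*\in\mathcal B(1)}\E\|\hat f-f^*\|_{H^1}^2\ge c_A\,\rho_{\sqrt2}(n,d).
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) The error is at most $8$, so by \eqref{eq:r1} we may assume $n\ge\ln(ed)$. Lemmas \ref{lem:tools}(iii) and \ref{lem:key} then give
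\[
\E\sup_{\pn\theta\le1}\Big|\frac1n\sum_i\ip{\zeta_i}{F_\theta(x_i)}\Big|\le C\rho,
\]
and the same bound holds for Rademacher vectors. Comparing $\hat\theta$ with the network $\tilde\theta$ of Lemma \ref{lem:approx}, we find
\[
P_n\|F_{\hat\theta}-F^*\|_2^2\le P_n\|F_{\tilde\theta}-F^*\|_2^2+\frac2n\sum_i\ip{\zeta_i}{F_{\hat\theta}(x_i)-F_{\tilde\theta}(x_i)}+\frac1n .
\]
The right side has mean at most $2/m+C\rho$. Lemma \ref{lem:tools}(i), with $\varphi(x,v)=\min\{\|v-F^*(x)\|_2^2,8\}$, shows that replacing $P_n$ by $P$ on the left costs at most $C\rho$ in expectation.

(ii) \emph{A prior on networks.} Choose an integer $k\le d'$ with $r_k\ge c\rho$, and take $\mathcal V$ from Lemma \ref{lem:pack}. Put
\[
s=\lceil A\rceil,\qquad\alpha=\frac1{8s},\qquad N=\Big\lceil2000\max\Big\{1,\Big(\frac n{\sqrt k\,h_k}\Big)^{1/2}\Big\}\Big\rceil\le2001\,d^{A/2}.
\]
For $d\ge d_0(A)$ there are $N$ distinct $s$-element subsets $S_1,\dots,S_N$ of $\{1,\dots,d-d'\}$. We may assume $d\ge d_0(A)$. Indeed, only finitely many pairs $(n,d)$ are excluded, and each has positive minimax risk because distinct targets give mutually absolutely continuous laws of the data.

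Let $\Sigma_l$ be the sum of the coordinates of $x$ indexed by $S_l$. For $\mathbf v=(v_1,\dots,v_N)$ uniform in $\mathcal V^N$, define
\[
f_{\mathbf v}=\frac1{(s+1)N}\sum_{l=1}^N\sigma(\Sigma_l+\alpha v_l\cdot X)\in\mathcal B(1).
\]

\emph{Information.} The density of $\Sigma_l$ is at most $1/2$. So $\Sigma_l$ and $\Sigma_l+\alpha v\cdot X$ have different signs with probability at most $\alpha/(2\sqrt k)$. Adding the contributions of the value, the derivatives in $X$ and the other derivatives, we get
\[
\|\sigma(\Sigma_l+\alpha v\cdot X)-\sigma(\Sigma_l)\|_{H^1}^2\le\frac{\alpha^2}{3k}+\frac{\alpha^2}k+\frac{s\alpha}{2\sqrt k}\le\frac1{\sqrt k}.
\]
The Kullback--Leibler divergence between the laws of the data under targets $f$ and $g$ is $\frac n2\|f-g\|_{H^1}^2$. Since the $v_l$ are independent, the mutual information $\mathcal I$ between $\mathbf v$ and the data satisfies
\begin{equation}\label{eq:info}
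\mathcal I\le\frac n2\,\E_{\mathbf v}\|f_{\mathbf v}-\E_{\mathbf v}f_{\mathbf v}\|_{H^1}^2\le\frac n{2N\sqrt k}\le\frac{Nh_k}{2000}.
\end{equation}

\emph{Separation.} Fix $\mathbf v,\mathbf v'$ and $X$, and let $\|\cdot\|$ be the $L^2$ norm over the first $d-d'$ coordinates. The gradient of $f_{\mathbf v}-f_{\mathbf v'}$ in these coordinates is
\[
\frac1{(s+1)N}\sum_lg_l\one_{S_l},\qquad g_l=\one\{\Sigma_l+\alpha v_l\cdot X>0\}-\one\{\Sigma_l+\alpha v_l'\cdot X>0\},
\]
where $\one_{S_l}$ is the indicator vector of $S_l$. Let $E_j$ denote averaging over coordinate $j$. The Hoeffding projections $\Pi_S=\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j$ are mutually orthogonal and sum to the identity. As $g_l$ depends only on the coordinates in $S_l$, we have $\Pi_Sg_l=0$ unless $S\subset S_l$. The sets $S_l$ are distinct and of equal size, so
\[
\Big\|\sum_lg_l\one_{S_l}\Big\|^2\ge s\sum_l\|\Pi_{S_l}g_l\|^2,\qquad\|\Pi_{S_l}g_l\|^2\ge\|g_l\|^2-\sum_{j\in S_l}\|E_jg_l\|^2 .
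\]
The second inequality holds because every proper subset of $S_l$ misses some $j\in S_l$.

Suppose that $v_l\ne v_l'$ and $X\in\mathcal E(v_l,v_l')$. Then $g_l=\one\{\Sigma_l\in I\}$ for an interval $I\subset[-\frac12,\frac12]$ with $\alpha/(5\sqrt k)\le|I|\le1/s$. For $j\in S_l$ this gives $0\le E_jg_l\le1/(2s)$, and so $\|E_jg_l\|^2=\ip{g_l}{E_jg_l}\le\|g_l\|^2/(2s)$. On $[-\frac12,\frac12]$, the density of $\Sigma_l$ is bounded below by a positive number depending only on $s$. Therefore $\|\Pi_{S_l}g_l\|^2\ge\frac12\|g_l\|^2\ge c_s/\sqrt k$. Integrating over $X$, we obtain a constant $c_s'>0$ with
\begin{equation}\label{eq:ham}
\|f_{\mathbf v}-f_{\mathbf v'}\|_{H^1}^2\ge\frac{c_s'}{N^2\sqrt k}\,\#\{l:v_l\ne v_l'\}.
\end{equation}

\emph{Fano's argument.} Put $\varepsilon^2=c_s'/(16N\sqrt k)$. If $f_{\mathbf v}$ and $f_{\mathbf v'}$ lie in one open $H^1$ ball of radius $\varepsilon$, then by \eqref{eq:ham} the words $\mathbf v,\mathbf v'$ differ in fewer than $N/4$ places. By Lemma \ref{lem:pack}, such a ball has prior probability at most $|\mathcal V|^{-N/10}\le e^{-Nh_k/500}$.

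Apply the data processing inequality to the event $\{\|\hat f-f_{\mathbf v}\|_{H^1}<\varepsilon\}$, comparing the joint law of $\mathbf v$ and the data with the product of its marginals. By \eqref{eq:info} and $Nh_k\ge2000$,
\[
\mathbb P\big(\|\hat f-f_{\mathbf v}\|_{H^1}<\varepsilon\big)\le\frac{\mathcal I+\ln2}{Nh_k/500}\le\frac12 .
\]
The worst-case risk is thus at least $\varepsilon^2/2$. Finally, since $p_k\le\sqrt{2/k}$,
\[
\frac1{N\sqrt k}\ge\frac1{2001}\min\Big\{\frac1{\sqrt k},\Big(\frac{h_k}{n\sqrt k}\Big)^{1/2}\Big\}\ge cr_k\ge c\rho .\qedhere
\]
\end{proof}

\section{Conclusion}
The generalization gap of the gradient loss over a path norm ball has the exact worst-case order $\rho_\kappa(n,d)$. For uniform inputs, the factor $d\sqrt{\ln(2d)}$ of \cite{FZ} falls to $d^{1/4}$. Beyond $d=n^{2/3}$, the gap follows a cube-root law with logarithmic dependence on $d$. For uniform inputs and noisy data, the same rate is minimax optimal when $n$ is at most polynomial in $d$. We have not determined the minimax rate for larger $n$, nor the best estimation rate from exact data, which may be faster than the uniform gap. Deeper networks and the cost of optimization are also left open.

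\end{document}
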